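# Multi-Agent Constrained Policy Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that learns while deployed must satisfy its safety constraints after every policy update. A leading approach lets agents update one at a time, keeping the joint policy feasible and its reward from falling. Existing convergence guarantees for such schemes stop at equilibria. They do not say how good a policy safe updating can reach, or how many updates this takes.

We address both questions for finite cooperative constrained Markov games of size $N$, with effective horizon $H$ and $m$ constraints. In time $N^{\mathrm{poly}(H,1/\varepsilon,\log m)}$ we construct a sequence of feasible single-agent updates whose reward never falls more than $\varepsilon$ below an earlier value. It ends within $\varepsilon$ of the best reward attained by *any* monotone sequence with safety margin $\varepsilon$, however long. The only assumption is an initial policy with that margin. For a fixed number of agents, polynomially many safe episodes give the same guarantee with unknown transitions.

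The exponential dependence on the horizon is unavoidable. With two agents, four constraints and a constant margin, the problem is PSPACE-complete. There are also games in which near-optimal reward can be reached safely and monotonically, but only after $2^{\Omega(H)}$ updates.

## 1 Introduction

Safe reinforcement learning constrains the whole course of training, because intermediate policies are executed too. For a single agent that knows its environment, this costs nothing. Occupancy measures form a convex set (Altman, 1999), so the segment from a safe policy to an optimal one is safe, and reward is monotone along it.

Agents that randomise independently have no such segment. Two cars may be safe when both keep left and safe when both keep right, yet collide while changing conventions. Gu et al. (2021) proposed Multi-Agent Constrained Policy Optimisation (MACPO) for this setting. Its agents take turns to update, with the aim of preserving every constraint while improving a shared reward.

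This paradigm raises a question that is independent of any particular update rule. *What is the best policy that safe, monotone, agent-by-agent updates can reach, and can the updates be found?* The global optimum may be unreachable, and an equilibrium may be far worse than what is reachable. The best sequence might also wander through exponentially many policies before it gains anything.

We show that, for fixed discount and accuracy, such wandering is never necessary. Every safe sequence with a margin has a safe shortcut, whose length is polynomial for a fixed number of constraints and quasi-polynomial in general. A nearly best shortcut can be computed within the same bound (Theorem 1), even if the transitions must first be learned by safe exploration (Theorem 2). The reason is that policies which agree on their frequently visited states can be joined through policies with nearly interpolated values. Thus all obstacles to safe improvement are located in a bounded number of states at a time.

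We then show that long horizons create real obstacles. Two agents can need exponentially many safe updates, even when they know the game and may rewrite an agent's entire policy in one update (Theorem 3). To our knowledge, these are the first approximation scheme and the first lower bounds for this reachability problem.

## 2 Related Work

Constrained Policy Optimisation (Achiam et al., 2017) seeks feasibility throughout single-agent training. Gu et al. (2021) combined it with the sequential updates of Kuba et al. (2021). We adopt their model, but not the surrogate-cost lemma of their Section 4.1, which fails as stated. If agent 1's action affects neither its cost nor the transitions, then its cost advantage vanishes. The lemma would then say that no change of policy can increase that cost, although agent 2 may steer into a costly state.

Later work gives guarantees for constrained Nash equilibria. Alatur et al. (2023) use sequential best responses, Jordan et al. (2024) use independent proximal updates, and Li and Azizan (2024) treat state-wise constraints. Jordan and Kamgarpour (2025) keep all iterates feasible in static potential games under a constraint qualification, and observe that the feasible set can be disconnected. Strong duality also fails (Alatur et al., 2023; Chen et al., 2024). None of these results compares the output with everything that safe updating could have reached.

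Optimising a deterministic policy under constraints is NP-hard (Feinberg, 2000). Approximation schemes exist with local transitions (Khonji, 2022) or history-dependent policies (McMahan, 2024), but they produce one policy and no safe route to it. The closest antecedent of our bridging lemma is the theorem of Feinberg and Piunovskiy (2019) that deterministic policies suffice in atomless MDPs.

Several of our tools are borrowed. Sparse strategies come from Lipton et al. (2003) and Babichenko et al. (2014). Enumerating large components goes back to Sahni (1975), and exponential potentials are standard in packing problems (Plotkin et al., 1995). Our exploration loop is that of Kearns and Singh (2002). The lower bound starts from Gopalan et al. (2009) and encodes formulas by disjoint paths, in the spirit of Fortune et al. (1980). Ito et al. (2023) proved that rerouting two disjoint paths is PSPACE-complete. Our additional task is to force such rerouting on randomising agents, using four expectation constraints and a constant margin.

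## 3 Problem Formulation

A constrained Markov game has $n$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$ with $|\mathcal A^i|\ge2$. It has a transition kernel, an initial distribution $\rho$ and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$.

We pool the agents' costs into one list $C_1,\dots,C_m$, with budgets $c_j\in[0,1]$. Each agent owns at least one cost, so $m\ge n$. The shared reward is $C_0$. Every $C_j$ maps $\mathcal S\times\mathcal A$ to $[0,1]$. The data are explicit rational tables, and $N$ is the bit size of the input.

An *episode* is a trajectory that stops after each action with probability $1-\gamma$. For a stationary policy $\pi$, the occupancy measure $x_\pi$ is the law of the episode's last state-action pair, and $d_\pi$ is its state marginal. The expected number of visits to $s$ is $Hd_\pi(s)$. The normalised discounted values are
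$$J_j(\pi)=\langle C_j,x_\pi\rangle,\qquad J=J_0,\qquad \mathbf J=(J_0,\dots,J_m).$$

The agents execute *product policies*, $\pi(a|s)=\prod_i\pi^i(a^i|s)$. A policy is *$\varepsilon$-safe* if $J_j(\pi)\le c_j-\varepsilon$ for all $j\ge1$, and *safe* if it is $0$-safe.

**Definition 1.** A *run* is a finite sequence $\pi_0,\dots,\pi_T$ of stationary product policies in which each update changes at most one agent's policy. It is $\varepsilon$-safe if all its members are. The *drawdown* of a sequence is $\max_{t\le t'}[J(\pi_t)-J(\pi_{t'})]$. For an $\varepsilon$-safe $\pi_0$, let $\mathrm{Reach}(\varepsilon,D)$ be the supremum of the final rewards of $\varepsilon$-safe runs from $\pi_0$ with drawdown at most $D$.

Taking $D=0$ requires monotonic improvement, and taking $D=1$ drops that requirement. Neither the size nor the number of updates is limited. Continuous simultaneous updating is covered too, with arbitrarily small loss: subdivide the path and move the agents in turn.

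**Example.** Take one state and two agents, who play action 1 with probabilities $p,q$ and otherwise play 0. The reward is 1 when both play 1, and the cost is 1 when they disagree. Then
$$J=pq,\qquad J_1=\tfrac12-\tfrac12(1-2p)(1-2q).$$
For every budget, $p=q=0$ is a constrained Nash equilibrium with reward 0, and the optimum is 1. If $c_1<1/2$, every safe run from this point keeps $p,q<1/2$. If $c_1>1/2$, a safe monotone run near the diagonal reaches the optimum.

Write $\|y\|=\frac12\|y\|_1$. Let $A_\pi(s,a)$ be the occupancy measure of $\pi$ started from $(s,a)$, minus that started from $s$. This vector-valued advantage satisfies $\|A_\pi(s,a)\|\le1$. We use the following standard facts, justified in Appendix A.

**Lemma 1.** The following hold for stationary policies in a finite discounted MDP.

- (a) $x_\sigma-x_\pi=H\sum_{s,a}x_\sigma(s,a)A_\pi(s,a)$.
- (b) If $\pi,\pi',\pi''$ agree outside $W\subseteq\mathcal S$, then $\|x_{\pi'}-x_{\pi''}\|\le Hd_\pi(W)$.
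- (c) Changing the action distribution at one state by $u$ in total variation changes the occupancy measure by at most $Hu$.
- (d) Occupancy measures form a convex set. A member $x$ with positive marginal $d$ belongs to the policy $x(s,a)/d(s)$.

## 4 Multi-Agent Constrained Policy Reachability

We first discretise runs. We then build a small graph that captures all of them, and finally remove the need to know the transitions.

Fix $\varepsilon\in(0,1)$ and set
$$\delta=\frac{\varepsilon}{12},\qquad \Lambda=\lceil\ln(2m+4)\rceil,\qquad \theta(\eta)=\frac{\eta^2}{2\Lambda H^2},$$
$$\eta_1=\frac{\delta}{7H},\qquad\theta_1=\theta(\eta_1),\qquad\eta_2=\frac{\theta_1}{6},\qquad\theta_2=\theta(\eta_2).$$
Let $k$ be the least integer satisfying
$$k\ge H/\eta_2,\qquad 8(nk+1)(m+1)e^{-2k\delta^2/H^2}\le1.\tag{1}$$
Sections 4.1 and 4.2 assume that $\rho(s)\ge\rho_{\min}:=\delta/|\mathcal S|$ for all $s$. The algorithm will arrange this.

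### 4.1 Discretising a Run

**Definition 2.** A *table* is an $n\times k$ array whose $i$th row consists of actions of agent $i$. To play it, each agent independently picks a uniform entry of its row. A *table policy* assigns a table to each state. An *elementary update* changes at most one entry at one state.

Table policies are the deterministic policies of an MDP with action set $\mathcal B=\mathcal A^k$. Their values and state marginals are the same in that MDP as in the game. We identify a deterministic policy of the game with the table policy having constant rows.

**Definition 3.** Let $y:[0,T]\to\mathbb R^{m+1}$ linearly interpolate $\mathbf J(\pi_0),\dots,\mathbf J(\pi_T)$. A sequence $\phi_0,\dots,\phi_L$ *$\delta$-follows* $(\pi_t)$ if there are times $0=t_0\le\dots\le t_L=T$ with $\|\mathbf J(\phi_l)-y(t_l)\|_\infty\le\delta$ for all $l$.

Following loses at most $\delta$ in margin and final reward. It adds at most $2\delta$ to the drawdown.

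**Lemma 2 (Shadowing).** Every run from a deterministic $\pi_0$ is $\delta$-followed by a sequence of elementary updates from $\pi_0$. If the run ends at a deterministic policy, the sequence can end there too.

The proof is in Appendix A. A union bound over the run would make $k$ depend on its length. We avoid this by showing that the accurate tables for a policy have a connected component of probability at least $3/4$.

### 4.2 Local Search with Frozen States

In this subsection, policies and occupancy measures refer to the table MDP. Call a differentiable function $F$ *$\beta$-smooth* if, for probability vectors $x,y$,
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\beta\|y-x\|^2.$$

**Lemma 3 (Overlap inequality).** Let $F$ be convex and $\beta$-smooth, let $\phi$ be a table policy, and let $U\subseteq\mathcal S$. Suppose that no replacement of the table at one state outside $U$ lowers $F(x_\phi)$ by more than $\eta\rho_{\min}/H$. Then every stationary, possibly randomised, policy $\sigma$ that equals $\phi$ on $U$ satisfies
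$$F(x_\phi)\le F(x_\sigma)+\eta+\beta H^2\sum_{s\notin U}d_\sigma(s)d_\phi(s).$$

The policy $\sigma$ may use correlation that the agents cannot execute. Local search nevertheless matches it, provided that it visits each unfrozen state rarely. This has two consequences.

**Definition 4.** Table policies $\phi,\psi$ are *compatible* if $\phi(s)=\psi(s)$ whenever $\max\{d_\phi(s),d_\psi(s)\}>\theta_1$.

**Lemma 4 (Bridging).** Given compatible $\phi,\psi$, one can compute a sequence of elementary updates from $\phi$ to $\psi$ that $\delta$-follows the pair $(\phi,\psi)$. This takes time $\mathrm{poly}(N,|\mathcal B|,H,1/\delta)$.

**Lemma 5 (Landmarks).** Given budgets $c'_j\in[-1,1]$, one can compute a list of at most $(2/\eta_2)(|\mathcal S||\mathcal B|+1)^{1/\theta_2}$ table policies, each in time $\mathrm{poly}(N,|\mathcal B|,H,1/\delta)$. For every table policy $\sigma$ that meets these budgets, the list contains a *landmark* $\chi$ such that:

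- (i) $\chi(s)=\sigma(s)$ whenever $d_\sigma(s)\ge\theta_2$;
- (ii) $\|d_\chi-d_\sigma\|_\infty\le3\eta_2$;
- (iii) $|J(\chi)-J(\sigma)|\le\delta$, and $J_j(\chi)\le c'_j+\delta$ for all $j\ge1$.

Appendix B proves these three lemmas.

### 4.3 Safe Landmark Iteration

The two thresholds are separated so that landmarks of consecutive policies become compatible after one elementary update. Every run therefore projects to a walk among landmarks, and every such walk expands back into a run.

**Algorithm 1: Safe Landmark Iteration**

1. Give each agent $i$ an extra action, "follow $\pi_0^i$", so that $\pi_0$ becomes deterministic. Replace $\rho$ by $(1-\delta)\rho+\delta\,\mathrm{Unif}(\mathcal S)$.
2. Compute landmarks for the budgets $c'_j=c_j-\varepsilon+2\delta$, and add $\pi_0$. Discard those with some $J_j>c'_j+\delta$.
3. Draw an arc $\chi\to\chi'$ if an elementary update turns $\chi$ into a policy $\hat\chi$ compatible with $\chi'$.
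4. Among walks from $\pi_0$ with drawdown at most $D+6\delta$, find one with the largest final reward.
5. Replace each arc by its elementary update, followed by the bridge from $\hat\chi$ to $\chi'$.

**Theorem 1.** Let $\pi_0$ be an $\varepsilon$-safe product policy and let $D\in[0,1]$. In deterministic time $N^{\mathrm{poly}(H,1/\varepsilon,\log m)}$, Algorithm 1 outputs a run $\pi_0,\dots,\pi_T$ such that:

- every $\pi_t$ is safe;
- the drawdown is at most $D+\varepsilon$;
- $J(\pi_T)\ge\mathrm{Reach}(\varepsilon,D)-\varepsilon$;
- each update changes one agent's action distribution at one state, by at most $\varepsilon/H$ in total variation.

Alternatively, suppose a target policy is given, and some $\varepsilon$-safe run from $\pi_0$ with drawdown at most $D$ ends there. Then the third guarantee can be replaced by ending exactly at the target.

The proof is in Appendix B. It needs no constraint qualification, mixing assumption or bound on distribution mismatch.

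### 4.4 Unknown Transitions

Now suppose that rewards, costs and $\rho$ are known, but the transitions are not. A central learner deploys product policies and observes their episodes, including the successor of the last state-action pair.

**Theorem 2.** Given an $\varepsilon$-safe $\pi_0$, $D\in[0,1]$ and $\zeta\in(0,1)$, a learner can achieve the following with probability at least $1-\zeta$. Its deployed policies, including the exploratory ones, form a safe run with drawdown at most $D+\varepsilon$ and final reward at least $\mathrm{Reach}(\varepsilon,D)-\varepsilon$. It samples at most
$$(nH|\mathcal S|/\varepsilon)^{O(n)}\,|\mathcal A|^{O(1)}\log(2/\zeta)$$
episodes, and then calls Algorithm 1 once.

Appendix C gives the proof. The learner stays close to $\pi_0$ at the states that $\pi_0$ visits often, and explores freely elsewhere.

## 5 Hard Instances

A single agent can move to any safe policy in one update. The next theorem shows how different two agents are. Put $\varepsilon_0=10^{-6}$.

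**Theorem 3.** The following hold for two agents with at most three actions each. In (a) and (b), the games have deterministic transitions and four constraints, whose costs depend only on the state.

- (a) For infinitely many $H$, there is a game with $O(H^2)$ states and a policy $\pi_0$ from which an $\varepsilon_0$-safe monotone run reaches reward at least $0.99$. Yet every safe run from $\pi_0$ that exceeds reward $0.52$ has $2^{\Omega(H)}$ updates.
- (b) With $\lceil H\rceil$ given in unary, it is PSPACE-complete to distinguish two cases: some $\varepsilon_0$-safe monotone run from $\pi_0$ reaches reward at least $0.99$; or no safe run from $\pi_0$ exceeds $0.52$.
- (c) For arbitrarily small $\varepsilon$, there is an instance with $H=1$ and $m=O(1/\varepsilon)$ in which every safe run attaining $\mathrm{Reach}(\varepsilon,0)-\varepsilon$ has $2^{\Omega(1/\varepsilon)}$ updates.

The proof is in Appendix D. Parts (a) and (c) are unconditional, and apply even to non-monotone runs with arbitrarily large updates. Hence the length bound in Theorem 1 must be exponential in both $H$ and $1/\varepsilon$.

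In the construction, one agent chooses a route through a graph, and the other either confirms each choice or pays to leave it open. The budget allows one open choice at a time. Safe training is then forced to simulate a walk among the satisfying assignments of a formula.

## 6 Conclusion

For a fixed horizon, accuracy and number of constraints, one polynomial-time procedure competes with every safe sequential training run that keeps a margin. For a growing horizon, safe improvement can take exponentially many updates, and deciding whether it is possible is PSPACE-complete.

The algorithm is a complexity result and is not practical. It uses explicit joint-action tables, permits a drawdown of $\varepsilon$, and has exponent $O(H^{15}\varepsilon^{-6}\log^4(2m/\varepsilon))$. The optimal powers of $H$ and $1/\varepsilon$ remain open.

## Appendix A: Proofs of Preliminary Results

**Proof of Lemma 1.** Part (a) is the performance difference lemma (Kakade and Langford, 2002), applied to the indicator of each state-action pair. For (b), couple the episodes until they visit $W$. This event has the same probability under all three policies, and that probability is at most $Hd_\pi(W)$. Part (c) follows from (a) and $\sum_a\pi(a|s)A_\pi(s,a)=0$, since advantages at one state differ by at most 1 in norm. Part (d) is the linear-programming description of occupancy measures (Altman, 1999). ∎

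**Proof of Lemma 2.** Fix a product policy $\pi$ and a state $s$. Call a table $b$ *accurate* if
$$\big|\mathbb E_{a\sim b}\langle C_j,A_\pi(s,a)\rangle\big|\le\delta/H\qquad(j=0,\dots,m).$$
By Lemma 1(a), a table policy that is accurate at every state has values within $\delta$ of $\mathbf J(\pi)$.

*Most tables are accurate.* Let $\mu_{\pi,s}$ draw all entries independently, with row $i$ drawn from $\pi^i(\cdot|s)$. After any fixed cyclic shifts of the rows, the columns are $k$ independent samples of $\pi(\cdot|s)$. Moreover, $\mathbb E_{a\sim b}f(a)$ is the average over all shifts of the mean of $f$ over the columns. By Jensen's inequality, it obeys Hoeffding's exponential-moment bound for such a mean. Each $f=\langle C_j,A_\pi(s,\cdot)\rangle$ has mean zero and takes values in an interval of length 1. So a table is inaccurate with probability at most $2(m+1)e^{-2k\delta^2/H^2}$.

*Most tables lie in one component.* Join two accurate tables if they differ in one entry. Draw two independent tables, and turn the first into the second entry by entry. All $nk+1$ hybrids have law $\mu_{\pi,s}$, so by (1) they are all accurate with probability at least $3/4$. The squared measures of the connected components thus sum to at least $3/4$. Hence one component $K_{\pi,s}$ has measure at least $3/4$.

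The set $K_\pi=\prod_sK_{\pi,s}$ is connected by elementary updates. If $\pi$ is deterministic, each $\mu_{\pi,s}$ is a point mass, and so $\pi\in K_\pi$.

*Following the run.* During an update, the updating agent faces an MDP. Lemma 1(d) and the full support of $\rho$ therefore extend the run to a continuous path of product policies, whose values are $y(t)$. Partition this path so finely that consecutive policies satisfy $\|\mu_{\pi,s}-\mu_{\pi',s}\|<1/2$ for all $s$. Then $\mu_{\pi,s}(K_{\pi',s})>1/4$, so $K_\pi$ meets $K_{\pi'}$. Walking through these connected sets in order proves the lemma. ∎

## Appendix B: Analysis of Algorithm 1

**Proof of Lemma 3.** Let $\phi'$ replace the table at $s\notin U$ by $b$. By Lemma 1(a),
$$\Delta:=x_{\phi'}-x_\phi=\tau A_\phi(s,b),\qquad\tau=Hd_{\phi'}(s)\ge\rho_{\min}.$$
We have $\|\Delta\|\le\tau$, and Lemma 1(b) gives $\|\Delta\|\le Hd_\phi(s)$. Smoothness and the hypothesis imply
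$$-\eta\rho_{\min}/H\le\tau\big[\langle\nabla F(x_\phi),A_\phi(s,b)\rangle+\beta Hd_\phi(s)\big].$$
The bracket is therefore at least $-\eta/H$. Multiply it by $Hx_\sigma(s,b)$ and sum over $s\notin U$ and all $b$. States in $U$ contribute nothing to Lemma 1(a), so
$$\langle\nabla F(x_\phi),x_\sigma-x_\phi\rangle+\beta H^2\sum_{s\notin U}d_\sigma(s)d_\phi(s)\ge-\eta.$$
By convexity, the inner product is at most $F(x_\sigma)-F(x_\phi)$. ∎

**The descent procedure.** Both remaining lemmas use a potential
$$F(x)=\frac\eta\Lambda\ln\sum_g e^{\Lambda g(x)/\eta}+\frac1\eta\|d(x)-z\|_2^2,\tag{2}$$
where $d(x)$ is the state marginal. The sum has at most $2m+4$ terms, each of the form $g(x)=\pm\langle f,x\rangle+\text{constant}$ with $0\le f\le1$.

The first term of (2) lies between $\max_g g(x)$ and $\max_g g(x)+\eta$. Our lists always contain an opposite pair $g,-g$, so both terms are nonnegative. The first is $\Lambda/(2\eta)$-smooth by Hoeffding's lemma. The second is $2/\eta$-smooth, because $\|d(x)-d(y)\|_2^2\le2\|x-y\|^2$. Thus $F$ is convex and $2\Lambda/\eta$-smooth.

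*Descent outside $U$* repeatedly replaces one table outside $U$, each time lowering $F$ by at least $\eta\rho_{\min}/(2H)$. It stops only when the hypothesis of Lemma 3 holds. The factor two allows $F$ to be evaluated in finite precision. In our uses $0\le F=O(1/\eta)$, so there are $O(H/(\eta^2\rho_{\min}))$ replacements. By Lemma 3, the output $\chi$ satisfies
$$F(x_\chi)\le F(x_\sigma)+2\eta\tag{3}$$
for every $\sigma$ that equals $\chi$ on $U$ and has $d_\sigma\le\theta(\eta)$ outside $U$.

**Proof of Lemma 4.** Write $\eta=\eta_1$ and $U=\{s:\phi(s)=\psi(s)\}$. By Lemma 1(d), $x_t=(1-t)x_\phi+tx_\psi$ belongs to a stationary policy that equals $\phi$ on $U$. By compatibility, $d(x_t)\le\theta_1$ outside $U$.

Let $f_\psi(s,b)=\mathbf 1[b\ne\psi(s)]$. Define $F_t$ by (2), with $z=d(x_t)$ and the functions
$$\pm\langle f,x-x_t\rangle,\qquad f\in\{C_0,\dots,C_m,f_\psi\}.$$
Then $F_t(x_t)\le\eta$, and $|F_t(x)-F_{t'}(x)|\le(1+4/\eta)|t-t'|$.

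Start at $\phi$ and raise $t$ from 0 to 1 in equal increments of size $1/\lceil5/\eta^2\rceil$. After each increment, descend outside $U$. An increment raises the potential by at most $\eta$, and by (3) each descent ends with $F_t\le3\eta$. So every policy $\chi$ encountered has $F_t(x_\chi)\le4\eta$, which gives
$$|J_j(\chi)-\langle C_j,x_t\rangle|\le4\eta,\qquad\|d_\chi-d(x_t)\|_2\le2\eta.$$
In particular, $d_\chi(s)\le3\eta$ outside $U$. Carry out each table replacement entry by entry. By Lemma 1(b), the intermediate values move by at most a further $3H\eta$. The total error is at most $7H\eta=\delta$.

Let $\chi$ be the policy after the last descent, and let $W=\{s:\chi(s)\ne\psi(s)\}$. Since $\langle f_\psi,x_\psi\rangle=0$, we have $d_\chi(W)=\langle f_\psi,x_\chi\rangle\le3\eta$. Change the remaining entries to those of $\psi$ in any order. By Lemma 1(b), all these policies have values within $3H\eta$ of $\mathbf J(\psi)$. ∎

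**Proof of Lemma 5.** Write $\eta=\eta_2$. Enumerate all choices of:

- a vector $z\ge0$ on $\mathcal S$, whose entries are multiples of $\theta_2$ and sum to at most 1;
- a table at each state of $U=\operatorname{supp}z$;
- a multiple $r\in[0,1]$ of $\eta$.

The first two items are described by at most $1/\theta_2$ state-table pairs, with repetition. This gives the stated count. For each choice, extend the tables arbitrarily and descend outside $U$. Use (2) with this $z$ and the functions $\pm(\langle C_0,x\rangle-r)$ and $\langle C_j,x\rangle-c'_j$ for $j\ge1$.

Given $\sigma$, consider the choice that rounds $d_\sigma$ and $J(\sigma)$ down and copies $\sigma$ on $U$. Its output $\chi$ satisfies (i). Since $\|d_\sigma-z\|_2^2\le\theta_2\le\eta^2$, we have $F(x_\sigma)\le3\eta$. By (3), $F(x_\chi)\le5\eta$. Consequently,
$$\|d_\chi-d_\sigma\|_\infty\le\sqrt5\,\eta+\theta_2\le3\eta,\quad |J(\chi)-J(\sigma)|\le6\eta,\quad J_j(\chi)\le c'_j+5\eta.$$
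Finally, $6\eta=\theta_1\le\delta$. ∎

**Proof of Theorem 1.** The extra actions in Step 1 only give new representations of existing product policies, so runs pass in both directions. Changing $\rho$ moves every value by at most $\delta$.

Take any $\varepsilon$-safe run from $\pi_0$ with drawdown at most $D$ and final reward $v$. Apply Lemma 2 in the modified game. The resulting table policies meet the budgets $c'_j$, have drawdown at most $D+4\delta$, and end with reward at least $v-2\delta$. Replace each by its landmark, letting the initial policy represent itself. These landmarks survive Step 2. They have drawdown at most $D+6\delta$ and final reward at least $v-3\delta$.

*The landmarks form a walk.* Let consecutive table policies $\sigma,\sigma'$ differ at most at $s_0$, and let $\chi,\chi'$ be their landmarks. If $\chi(s_0)=\sigma(s_0)$, obtain $\hat\chi$ from $\chi$ by the same elementary update. Otherwise put $\hat\chi=\chi$. Consider the list
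$$d_{\hat\chi},\quad d_\chi,\quad d_\sigma,\quad d_{\sigma'},\quad d_{\chi'}.$$
Its successive $\ell_\infty$ distances are at most $\eta_2,3\eta_2,\eta_2,3\eta_2$. This follows from Lemma 5(ii) and from Lemma 1(c), applied in the game with $H/k\le\eta_2$.

Suppose $d_{\hat\chi}(s)$ or $d_{\chi'}(s)$ exceeds $\theta_1=6\eta_2$. Then both $d_\sigma(s)$ and $d_{\sigma'}(s)$ exceed $\eta_2\ge\theta_2$. Lemma 5(i) gives $\chi(s)=\sigma(s)$ and $\chi'(s)=\sigma'(s)$. Whether or not $s=s_0$, it follows that $\hat\chi(s)=\sigma'(s)=\chi'(s)$. Thus $\hat\chi$ and $\chi'$ are compatible.

*The output.* Step 4 therefore finds a walk with final reward at least $v-3\delta$. By Lemma 4 and $H/k\le\delta$, its expansion $2\delta$-follows it and has the same endpoint. In the original game, the output has costs at most $c_j-\varepsilon+6\delta$, drawdown at most $D+12\delta$, and final reward at least $v-4\delta$. Each update has size at most $1/k\le\varepsilon/H$.

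*Running time.* Step 4 is a breadth-first search on pairs consisting of the current landmark and the best landmark visited so far. The total time is thus polynomial in $N$, $|\mathcal B|$, $H$, $1/\varepsilon$ and the number of landmarks. This is $N^{O(k/\theta_2)}$, where
$$k=O\big(H^5\varepsilon^{-2}\log(2m/\varepsilon)\big),\qquad1/\theta_2=O(\Lambda^3H^{10}\varepsilon^{-4}).$$

*A prescribed target.* Give each agent another action, which follows the target. Append $n$ value-preserving updates to the comparison run, so that it ends at this deterministic representation. Add the target as its own landmark, and search for a walk ending there. The last sentence of Lemma 2 completes the argument. ∎

## Appendix C: Proof of Theorem 2

Set
$$\alpha=\frac{\varepsilon}{10},\qquad\xi=\frac{\alpha}{4|\mathcal S|},\qquad q=\frac{\xi}{2nH},\qquad\omega=\frac{\xi q^n}{4H|\mathcal A|},\qquad\iota=\frac{\omega\alpha}{4}.$$
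We allow failure probability $\zeta/3$ for each of the three concentration events below.

Let $h(s)$ be the probability that an episode of $\pi_0$ visits $s$. Using $O(\xi^{-2}\log(2|\mathcal S|/\zeta))$ such episodes, find $U$ with $\{h\ge2\xi\}\subseteq U\subseteq\{h\ge\xi\}$. Put $\tilde\pi^i=(1-q)\pi_0^i+q\,\mathrm{Unif}(\mathcal A^i)$.

**Safe exploration.** Consider any product policy in which each agent uses either $\pi_0^i$ or $\tilde\pi^i$ on $U$, and couple it with $\pi_0$. The episodes coincide unless that of $\pi_0$ visits a state outside $U$, or some agent uses its uniform component. This has probability at most $2\xi|\mathcal S|+nqH\le\alpha$. So all these policies have values within $\alpha$ of $\mathbf J(\pi_0)$. Any two of them are joined by $n$ updates within the class.

A *probe* equals $\tilde\pi$ on $U$ and is deterministic elsewhere. Probes are the deterministic stationary policies of the MDP in which the behaviour on $U$ is frozen. Some probe therefore maximises the probability of using a given set $Z$ of state-action pairs, even among history-dependent strategies of that MDP.

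**Coverage.** We claim that if a stationary policy $\phi$ uses $Z$ with probability $e$, then some probe does so with probability at least $\omega e$. We may take $\phi$ deterministic.

Let $w_0$ be the probability that $\phi$ uses $Z$ before visiting $U$. For $s\in U$, let $w_s$ be the probability, starting from $s$, that it uses $Z$ before returning to $U$. Splitting at the last visit to $U$ up to the first use of $Z$ gives $e\le w_0+H\max_{s\in U}w_s$.

If $w_0\ge e/2$, use the probe that copies $\phi$ outside $U$. Otherwise some $w_s\ge e/(2H)$. Outside $U$, follow $\pi_0$ until $s$ is visited, and follow $\phi$ afterwards. This strategy visits $s$ with probability at least $\xi-nqH=\xi/2$. It plays $\phi(s)$ there with probability at least $q^n/|\mathcal A|$, and then uses $Z$ with probability at least $w_s$. The claim follows.

**Estimation.** Call a pair *known* once it has
$$M=\Theta\big(H^2\iota^{-2}(|\mathcal S|+\log(|\mathcal S||\mathcal A|/\zeta))\big)$$
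samples. For a suitable constant, all empirical transitions from the first $M$ samples are within $\iota/H$ in total variation. Let $Z$ be the set of unknown pairs, and complete the model arbitrarily there. Under any policy, true and estimated episodes can be coupled through their first use of $Z$, with failure probability at most $\iota$.

While some probe uses $Z$ with estimated probability at least $2\iota$, play it for an episode. Each such episode samples an unknown pair with probability at least $\iota$. So the loop stops within $O((|\mathcal S||\mathcal A|M+\log(2/\zeta))/\iota)$ episodes.

At that point, every probe uses $Z$ with true probability at most $3\iota$. By the claim, every stationary policy does so with probability at most $3\iota/\omega$. All estimated values are then accurate to $\iota+3\iota/\omega\le\alpha$.

**Planning.** Return to $\pi_0$. Apply Theorem 1 to the estimated game, with budgets $c_j-\alpha$, accuracy $\varepsilon/2$ and drawdown allowance $D+2\alpha$. Every run counted by $\mathrm{Reach}(\varepsilon,D)$ is an admissible comparison run there. In the true game, the output is safe and loses at most $\varepsilon/2+2\alpha$ in final reward. Including exploration, the drawdown is at most $D+\varepsilon/2+5\alpha=D+\varepsilon$. ∎

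## Appendix D: Proof of Theorem 3

### D.1 Formulas

Let $\Phi$ be a CNF formula with $\nu$ variables and $\ell$ clauses. Each clause has at most three literals, on distinct variables. Fix a satisfying initial assignment and a variable $w$ that is false in it. A *flip sequence* changes one variable at a time and always satisfies $\Phi$. Let $\mathrm{dist}(\Phi)$ be the least number of flips that makes $w$ true, possibly infinite.

Gopalan et al. (2009) proved that it is PSPACE-complete to decide whether two given satisfying assignments of a 3-CNF formula are joined by a flip sequence. Add a variable $w$ that implies every literal of the second assignment. This shows that deciding $\mathrm{dist}(\Phi)<\infty$ is PSPACE-hard.

We also need formulas $\Phi_r$ of size $\Theta(r)$ with $2^r\le\mathrm{dist}(\Phi_r)<\infty$. We use a doubling construction similar to theirs, with two marked literals $\mathsf{lo}$ and $\mathsf{hi}$. Begin with one variable $y$, no clauses, $\mathsf{lo}=\neg y$ and $\mathsf{hi}=y$. At each stage, add fresh variables $y_1,\dots,y_4$ and the clauses
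$$y_{i+1}\Rightarrow y_i\ (i\le3),\qquad\neg y_1\Rightarrow\mathsf{lo},\qquad(y_2\wedge\neg y_3)\Rightarrow\mathsf{hi},\qquad y_4\Rightarrow\mathsf{lo}.$$
The new marked literals are $\neg y_1$ and $y_4$.

To pass between these, the number of true $y_i$ must go from 0 through 2 to 4. The old variables must therefore satisfy $\mathsf{lo}$, then $\mathsf{hi}$, then $\mathsf{lo}$, so the lower bound doubles. The passage is possible from the all-false assignment: move the old variables while the count is 1, and move them back while it is 3. Take all-false as the initial assignment, and the last $\mathsf{hi}$ as $w$.

### D.2 The Graph

Treat $w$ as the only literal of an extra clause $\ell+1$. Create vertices $u_0,\dots,u_\nu$ and $v_0,\dots,v_\ell$, and two terminals, $\mathsf{stop}$ and $v_{\ell+1}=\mathsf{goal}$. Add the following.

- For each literal occurrence in clause $j$, add a vertex $o$ and arcs $v_{j-1}\to o\to v_j$. If the clause has three literals, put an auxiliary vertex before two of them, so that out-degrees stay at most two.
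- For each variable $i$ and truth value, add a *track* from $u_{i-1}$ to $u_i$. It passes through a private vertex, and then through the occurrences falsified by that value, in **decreasing** order of clause.
- Add $v_\ell\to\mathsf{stop}$, and the *link* $u_\nu\to v_0$.

A simple path from $u_0$ to a terminal through the link has two *halves*, separated by the link. Call it *canonical* if the first half uses one track per variable, and the second passes $v_0,v_1,\dots$ in order, through one occurrence between consecutive $v_j$. Its tracks define an assignment. Simplicity makes each selected literal true, so this assignment satisfies $\Phi$. If the path ends at $\mathsf{goal}$, then $w$ is true.

**Claim 1.** A simple path from $u_0$ to a terminal through the link is canonical if it shares a half with a canonical path.

*Proof.* Suppose the second half is shared. The first half cannot leave a track, since it would enter an occupied $v_j$ or a terminal.

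Suppose the first half is shared. Inductively, the second half has visited $v_0,\dots,v_{j-1}$ and enters an occurrence of clause $j$. If it continued along the track, it could leave only at an earlier clause or at the track's end. Every such exit has already been visited. So it proceeds to $v_j$. ∎

### D.3 The Game

Let $L$ be the number of vertices, and set $H=1000L$. The game starts at $u_0$. A *corridor* is a chain of $L$ new states, traversed regardless of the actions. Replace the link by a corridor. At a vertex of out-degree one, the state simply moves on.

At a *fork*, with arcs labelled 0 and 1, agent 1 plays $a\in\{0,1\}$ and agent 2 plays 0, 1 or $\mathsf{open}$.

- If agent 2 plays $a$, the state moves along arc $a$.
- If agent 2 plays $\mathsf{open}$, the state moves along arc $a$ through a private *toll* corridor.
- Otherwise the state becomes $\mathsf{crash}$.

The terminals and $\mathsf{crash}$ are absorbing. There are $O(H^2)$ states. The reward is the indicator of $\mathsf{goal}$, and the constraints are
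$$d(\text{terminals})\ge0.99,\quad d(\text{link})\ge0.0009,\quad d(\text{tolls})\le0.0011,\quad d(\mathsf{crash})\le10^{-6}.\tag{4}$$
The lower bounds are expressed by complementary indicator costs.

The occupancy of an absorbing state is the probability that an episode reaches it. The occupancy of a corridor is its expected number of entries times $\kappa=1-\gamma^L\in[0.00099,0.001]$. Under $\pi_0$, the agents agree on a canonical path to $\mathsf{stop}$ for the initial assignment.

**Claim 2.** If $\mathrm{dist}(\Phi)<\infty$, an $\varepsilon_0$-safe monotone run reaches reward at least $0.99$.

*Proof.* When two satisfying assignments differ in one variable, each clause has a literal that is true in both. To simulate a flip, select these literals one clause at a time, and then change the variable's track. Once $w$ is true, redirect the end of the path to $\mathsf{goal}$.

Each change leaves the old path at one fork, and uses unvisited vertices until it rejoins or ends. It takes four updates:

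1. Agent 1 sets its choices at the unvisited forks.
2. Agent 2 matches them and opens the departure fork.
3. Agent 1 switches at that fork.
4. Agent 2 matches it.

Each policy follows a canonical path, with at most one toll and no crash. It reaches a terminal within $3L$ steps, and $\gamma^{3L}\ge0.997$. Thus (4) holds with margin $\varepsilon_0$. The reward is zero until the last switch, where it becomes at least $0.997$. End the run there. ∎

### D.4 Safe Runs Simulate Flip Sequences

For an arbitrary product policy, agent 1's *preferred* arc at a fork is its more likely one, with fixed tie-breaking. The *route* follows preferred arcs from $u_0$.

A fork is *open* if agent 2 plays $\mathsf{open}$ there with probability above $0.9$. Otherwise it is *closed*, and its *lock* is the more likely of agent 2's actions 0 and 1. A *slip* occurs when agent 1 disagrees with the lock at a closed fork and the episode continues. Agent 2 independently plays the lock with probability at least $0.05$. So for a safe policy,
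$$\Pr(\text{some slip})\le20\,d(\mathsf{crash})\le2\cdot10^{-5}.\tag{5}$$

**Claim 3.** The route of a safe policy is a simple path to a terminal. It contains at most one open fork, follows the locks at closed forks, and is traversed with probability at least $0.48$.

*Proof.* Let $W$ be the walk that follows locks at closed forks and preferred arcs at open ones. Let $E$ be the event that the episode reaches a terminal without a slip, and takes the preferred arc on its first visit to an open fork, if there is one. By (4) and (5), $\Pr(E)\ge0.48$.

If $W$ meets no open fork, every episode in $E$ traverses it. Otherwise, an episode visits an open fork with probability at least $0.98$. By the toll constraint, the expected number of such visits is at most
$$\frac{0.0011}{0.9\,\gamma\kappa}<1.24.$$
Two or more visits therefore have probability at most $0.26$. So some episode in $E$ makes exactly one, and this episode traverses $W$.

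In both cases, $W$ reaches a terminal with at most one open fork, and every episode in $E$ traverses it. It is simple because each vertex determines its successor.

Finally, suppose that agent 1 gave the lock probability at most $1/2$ at a closed fork of $W$. A slip would then have probability at least $0.24\gamma$, contradicting (5). Hence $W$ is the route. ∎

**Claim 4.** A safe run from $\pi_0$ that exceeds reward $0.52$ has at least $\mathrm{dist}(\Phi)/\nu$ updates.

*Proof.* We show by induction that all routes are canonical and that consecutive routes share a half. An update by agent 2 leaves the route unchanged.

Suppose agent 1 changes it from a canonical $P$ to $P'\ne P$. The locks and open forks are unchanged. By Claim 3, the routes separate at an open fork $z$, which is the only open fork on either. Before a slip or crash, an episode of the new policy follows $P$ or $P'$.

If $P'$ avoided the link, a slip-free episode could enter the link only once, and only by taking the non-preferred arc at $z$. This would give
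$$d(\text{link})\le\kappa/2+2\cdot10^{-5}<0.0009,$$
contradicting (4). So $P'$ uses the link.

If $z$ comes after the link, the first halves coincide. Otherwise both second halves follow the locks from $v_0$, so they coincide. By Claim 1, $P'$ is canonical.

When the assignment changes, the second half is shared. Its selected literals are true before and after the update. Flipping the differing variables in any order is therefore a flip sequence of length at most $\nu$.

By Claim 3, a route ending at $\mathsf{stop}$ gives reward at most $0.52$. A larger reward thus requires $w$ to be true. ∎

### D.5 Completing the Proof

**Part (a).** Apply Claims 2 and 4 to $\Phi_r$, for which $H=\Theta(r)$.

**Part (b).** The same claims give PSPACE-hardness. For membership, perform Step 1 of Algorithm 1 with $\varepsilon=\varepsilon_0$. Guess elementary updates that meet the budgets $c'_j$, and accept on reaching reward at least $0.99-2\delta$. By Lemma 2, this can succeed in the first case. Any accepting sequence is a safe run of the original game with final reward at least $0.99-3\delta$, so none exists in the second case. A table policy has a polynomial-size description, so Savitch's theorem applies.

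**Part (c).** Take $\gamma=0$, and let the state be a uniformly random variable of $\Phi_r$, with $r\ge1$. Agent 1 plays a truth value, and agent 2 plays a truth value or $\mathsf{open}$. The reward is 1 when the state is $w$ and agent 1 plays true. Impose the following constraints.

- Agent 2 plays $\mathsf{open}$ with probability at most $1.1/\nu$.
- The agents play opposite truth values with probability at most $0.001/\nu$.
- For each clause, the sampled variable and agent 1's value satisfy it with probability at least $0.9/\nu$.

Set $\varepsilon=0.001/\nu$. Opening, switching and closing one variable at a time gives an $\varepsilon$-safe monotone run with final reward $1/\nu$.

Define open states and locks as in Appendix D.4. A safe policy has at most one open state. At every closed state, agent 1 disagrees with the lock with probability at most $0.02$. Its preferred assignment therefore satisfies every clause, because $0.5+2(0.02)<0.9$.

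An update by agent 2 leaves this assignment unchanged. An update by agent 1 can change it only at the open state. Reward above $1/(2\nu)$ requires $w$ to be preferred true, and so takes at least $2^r=2^{\Omega(1/\varepsilon)}$ updates. ∎
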